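# LOWER BOUNDS FOR THE SIZED DFP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Wolkowicz showed in 1993 that the sized DFP update is a least-change update for the measure

$$\omega(A)=\frac{\operatorname{trace}(A)/n}{\det(A)^{1/n}},$$

and they observed that sizing removes the slow convergence found by Powell for the DFP method. We establish limits on this improvement for strictly convex quadratics. Let $\kappa$ be the condition number of the initial matrix relative to the Hessian. For large $\kappa$, the sized DFP method with unit steps can need order $\kappa\log(1/\eta)$ iterations to reduce the error by a factor $\eta$, provided the dimension is at least of that order. All of these steps satisfy the strong Wolfe conditions. Under those conditions the order is sharp, and the other $\omega$-optimal update needs only $O(\sqrt\kappa\log(1/\eta))$ iterations. In each fixed dimension $n\ge2$, one large eigenvalue can cost $(n-1)\log\kappa/(2\log n)-O(1)$ unit steps as $\kappa\to\infty$. With line searches of relative error $\delta$, it can cost $n\log\omega/(2\log(1/\delta))-O(1)$ steps, and the same coefficient of $n\log\omega$ occurs in an upper bound. Finally, on Powell's two-dimensional example, the largest relative error after $k$ unit steps, over all starting points, is $k^{-k/4}$ up to geometric factors.

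**Key words.** sizing, self-scaling, DFP update, least-change secant methods, lower bounds, direct prediction, orthogonal polynomials

**AMS subject classifications.** 65K05, 90C53, 90C60

## 1. Introduction.

We study the number of iterations that sized secant methods need for the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is a quadratic with symmetric positive definite (s.p.d.) Hessian $G$. At the point $x$, with gradient $g$, Hessian approximation $B$, and $H=B^{-1}$, the methods take a step $s=-\alpha Hg$. The choice $\alpha=1$ is the *unit*, or direct prediction, step. For $0<\delta<1$, we call a step *$\delta$-accurate* if

$$|g_+^Ts|\le\delta|g^Ts|.$$

This is the strong Wolfe curvature condition. On a quadratic it implies the sufficient decrease condition with any constant up to $(1-\delta)/2$.

Let $y=g_+-g$. The *sized DFP* method applies the DFP update to $(y^Ts/s^TBs)B$ at every iteration. The *inverse-sized BFGS* method applies the BFGS update to $(y^Ts/y^THy)H$. Both come from the self-scaling strategy of Oren and Luenberger [1]. Dennis and Wolkowicz [2] proved that they minimize $\omega(BH_+)$ and $\omega(HB_+)$, respectively, over all s.p.d. solutions of the secant equation $B_+s=y$.

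The methods are affine invariant, so we may take $f(x)=\frac12\|x\|^2$. For a general quadratic, $\|x_k\|$ is then to be read as the error in the $G$-norm, and $B_0$ as $G^{-1/2}B_0G^{-1/2}$. We write $\kappa(A)$ for the $\ell_2$ condition number, and $\kappa$ for an upper bound on $\kappa(B_0)$.

Powell [3] examined this function with $n=2$, $B_0=\operatorname{diag}(1,\lambda)$, and unit steps. For large $\lambda$, the DFP method can take order $\lambda$ iterations where the BFGS method takes order $\log\lambda$. In [2, §6], sizing reduces thousands of DFP iterations on this example to about a dozen. Further experiments there suggest that sizing also repairs the DFP method in higher dimensions, and that it costs nothing asymptotically when $n=2$. (See [4] for related numerical evidence.) We show that both suggestions fail in the worst case.

In §2 we describe a sized DFP iteration as a transformation of a spectral measure, and we record some short upper bounds for comparison. Our main results are in §§3 and 4.

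In §3 we construct an orbit of this transformation with period two. For every $n\ge2$ and $\kappa\ge9600$, it gives a run with unit steps for which

$$\|x_k\|\ge e^{-960k/\kappa}\|x_0\|,\qquad k<n.$$

This is the order of convergence of steepest descent. It is also the order already guaranteed for the DFP method *without* sizing when $I\le B_0\le\kappa I$ [5, Thm. 4.1]. The unit steps can be made $\delta$-accurate for any $\delta>0$, and we find the sharp dependence on $\delta$ for large $\kappa$.

In §4 we fix $n$ and allow just one large eigenvalue, as Powell did. A self-similar orbit shows that the cost of this eigenvalue grows almost linearly with $n$. The reason is that $\omega(A)$ and $\omega(A^{-1})$ differ. One eigenvalue $\lambda$ contributes about $(n-1)\log\lambda$ to $n\log\omega(B_0)$, but only about $\log\lambda$ to $n\log\omega(H_0)$, and the sized DFP method can be made to pay the larger amount. In §5 we return to the plane and find the worst-case superlinear rate.

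We know of no earlier lower bounds of these kinds for the sized DFP method. The classical Krylov subspace bound applies, but it gives only order $\min\{n,\sqrt\kappa\log(1/\eta)\}$. Nocedal and Yuan [6] showed that the step lengths needed for superlinear convergence of a self-scaling BFGS method need not tend to one. The recent nonconvergence examples of Liu et al. [7] concern the unsized DFP method on nonquadratic functions. On the positive side, Kaporin [8] bounded the conjugate gradient error in terms of $\omega^n$, and Rodomanov and Nesterov [5] gave explicit superlinear rates for the unsized convex Broyden class. Our upper bounds involving $\omega$ use the same kind of trace and determinant argument.

Viewing an iteration as a transformation of measures goes back to Akaike [9]. The algebraic functions in §3 are modeled on the Weyl functions of periodic Jacobi matrices [10], and the polynomials in §4 are those of Al-Salam and Carlitz [11].

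## 2. Preliminaries.

From now on $g=x$ and $y=s$. We omit the iteration index when discussing a single step from $x\ne0$. Let

$$u=\frac{Hx}{\|Hx\|},\qquad P=I-uu^T,\qquad x_+=x-t(u^Tx)u.$$

Thus $t=1$ is the exact line search, and the step is $\delta$-accurate if and only if $|1-t|\le\delta$. The sized DFP and inverse-sized BFGS updates are, respectively,

$$B_+=\frac{PBP}{u^TBu}+uu^T,\qquad H_+=\frac{PHP}{u^THu}+uu^T.\tag{2.1}$$

For the sized DFP method we remove the accumulated sizing factors. Choose any $\sigma_0>0$, put $A_0=\sigma_0B_0$, and define

$$\sigma_+=u^TAu,\qquad A_+=PAP+\sigma_+uu^T.\tag{2.2}$$

Then $B_k=A_k/\sigma_k$ for all $k$. We also set

$$d=\|A^{-1}x\|,\qquad w=PAu,\qquad r=x^TA^{-1}x,\qquad \mu=(u^TAu)(u^TA^{-1}u)\ge1.$$

Since $x=dAu=d(\sigma_+u+w)$, we have $r=\sigma_+d^2$, $(u^Tx)^2=\sigma_+r$, and

$$x_+=d\big((1-t)\sigma_+u+w\big).\tag{2.3}$$

The unit step is $s=-\sigma du$, which corresponds to $t=\sigma/\sigma_+$.

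These formulas also make sense for bounded, uniformly positive operators on a real Hilbert space. The next two lemmas hold in that setting, apart from the statement about $\omega$.

LEMMA 2.1. *For the sized DFP method, any interval that contains the spectrum of $A$ also contains $\sigma_+$ and the spectrum of $A_+$. Moreover,*

$$\|x_+\|^2=\|x\|^2-\big(1-(1-t)^2\big)\sigma_+r,\qquad r_+=\big(1-\mu^{-1}+(1-t)^2\big)r,\tag{2.4}$$

*and $\mu_0\cdots\mu_{k-1}\le\omega(B_0)^n$.*

*Proof.* Let $\hat A$ be the compression of $A$ to $u^\perp$. Then $A_+=\sigma_+\oplus\hat A$, which gives the first statement. The Schur complement formula $1/(u^TA^{-1}u)=\sigma_+-w^T\hat A^{-1}w$ gives

$$w^T\hat A^{-1}w=\sigma_+(1-\mu^{-1}).\tag{2.5}$$

Now (2.4) follows from (2.3). Finally, $\operatorname{trace}A_+=\operatorname{trace}A$ and $\det A_+=\mu\det A$. Hence $\omega(A_+)^n=\omega(A)^n/\mu$, while $\omega\ge1$ always. □

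Let $\nu$ be the spectral measure of $A$ at the unit vector $u$. It is a probability measure with mean $\sigma_+$, and its *transform* is

$$m(z)=u^T(zI-A)^{-1}u=\int\frac{d\nu(\lambda)}{z-\lambda}.$$

LEMMA 2.2. *Let $N=d^2/d_+^2$, and let $\sigma_{++}$ be the mean of $\nu_+$. Then*

$$z^2m_+(z)-z-\sigma_{++}=N\left[\frac{(1-t)^2\sigma_+^2}{z-\sigma_+}+z-\sigma_+-\frac1{m(z)}\right].\tag{2.6}$$

*Conversely, suppose that* (2.6) *holds with the transform of some probability measure, compactly supported in $(0,\infty)$, in place of $m_+$, and with some constants in place of $\sigma_{++}$ and $N$. Then this measure and these constants are $\nu_+$, $\sigma_{++}$, and $N$.*

*Proof.* The Schur complement formula gives $1/m(z)=z-\sigma_+-w^T(zI-\hat A)^{-1}w$. By (2.3), the bracket therefore equals $d^{-2}x_+^T(zI-A_+)^{-1}x_+$. Since $x_+=d_+A_+u_+$, the right-hand side of (2.6) is

$$\int\frac{\lambda^2\,d\nu_+(\lambda)}{z-\lambda}=z^2m_+(z)-z-\sigma_{++}.$$

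For the converse, call the measure $\tilde\nu$ and the constants $\tilde\sigma,\tilde N$. Letting $z\to\infty$ shows that $\tilde\sigma$ is the mean of $\tilde\nu$. Thus $\lambda^2\tilde\nu$ and $(\tilde N/N)\lambda^2\nu_+$ have the same transform and are equal. Both $\tilde\nu$ and $\nu_+$ have mass one, so the conclusion follows. □

The following two propositions serve only to measure the strength of the lower bounds.

PROPOSITION 2.1. *Let $\kappa(B_0)\le\kappa$, and apply the sized DFP method with $\delta$-accurate steps.*

(i) *If $\kappa\ge\delta^{-4}$, then*

$$\|x_k\|^2\le2\delta^{-4}\exp\left(-\frac{(1-\delta^2)k}{2\delta^2\kappa}\right)\|x_0\|^2.$$

(ii) *We have $\|x_k\|\le\eta\|x_0\|$ whenever*

$$k\ge\frac{n\log\omega(B_0)+\delta^{-2}\log(\kappa/\eta^2)}{2\log(1/\delta)}.\tag{2.7}$$

*Proof.* Choose $\sigma_0$ so that $I\le A_0\le\kappa I$. Then $r\le\|x\|^2\le\kappa r$ and $\mu\le\sigma_+$ at every step.

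For (i), let $\Phi=\|x\|^2+(1-\delta^2)\delta^{-4}r$. By (2.4) and the arithmetic-geometric mean inequality,

$$\Phi-\Phi_+\ge(1-\delta^2)\,r\,\big(\sigma_++\delta^{-4}\sigma_+^{-1}-\delta^{-2}\big)\ge(1-\delta^2)\delta^{-2}r.$$

Now use $\Phi\le2\kappa r$ and $\|x\|^2\le\Phi\le2\delta^{-4}\|x\|^2$.

For (ii), put $v=\delta^2\mu$. Then

$$r_+/r\le1+\delta^2(1-1/v)\le1+\delta^2\log v\le v^{\delta^2}.$$

Lemma 2.1 yields $\|x_k\|^2\le\kappa\big(\delta^{2k}\omega(B_0)^n\big)^{\delta^2}\|x_0\|^2$. □

PROPOSITION 2.2. (i) *If $\kappa(B_0)\le\kappa$, the inverse-sized BFGS method with $\delta$-accurate steps satisfies*

$$\|x_k\|^2\le2e^{-(1-\delta^2)^{3/2}k/\sqrt\kappa}\|x_0\|^2,\qquad 
\|x_k\|\le\sqrt\kappa\,\omega(H_0)^n\left(\frac{1+\delta^2}2\right)^k\|x_0\|.$$

(ii) *If $I\le B_0\le\kappa I$, the unsized BFGS method with unit steps satisfies*

$$\|x_k\|^2\le2e^{-2k/(3\sqrt\kappa)}\|x_0\|^2.$$

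*Proof.* In both cases $B_k$ is a multiple of a matrix $A_k$ with $I\le A_k\le\kappa I$ and

$$A_+=A-\frac{Auu^TA}{u^TAu}+\gamma uu^T.$$

In (i), $A^{-1}$ is updated by the rule (2.2), and $\gamma=1/(u^TA^{-1}u)\le\kappa$. In (ii), $A=B$ and $\gamma=1$, and the eigenvalue bounds are preserved by [5, Thm. 4.1]. Define $r$ and $\mu$ as before, and let $D=(u^Tx)^2=(u^TAu)r$, so that $r\le D\le\kappa r$. The matrix $A_+-\gamma uu^T$ annihilates $u$, and hence

$$x_+^TA_+x_+=x^TAx-\|x\|^4/r+\gamma(1-t)^2D.$$

In (i), take $\Phi=\|x\|^2+(1-\delta^2)x^TAx/\kappa\le2\|x\|^2$. Then

$$\Phi-\Phi_+\ge(1-\delta^2)\left[(1-\delta^2)r+\frac{\|x\|^4}{\kappa r}\right]\ge\frac{(1-\delta^2)^{3/2}}{\sqrt\kappa}\Phi,$$

which gives the first estimate. Expanding $x_+^TA_+^{-1}x_+$ gives

$$r_+/r=\mu-1+\mu(1-t)^2\le\big((1+\delta^2)\mu/2\big)^2.$$

The second estimate follows, because now $\prod\mu_j\le\omega(H_0)^n$.

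In (ii), $t=1/(u^TAu)\le1$, so $\|x\|^2$ decreases by at least $tD=r$. Thus $\Phi=2\|x\|^2+x^TAx/\kappa$ decreases by at least $r+\|x\|^4/(\kappa r)\ge2\Phi/(3\sqrt\kappa)$. □

## 3. Sizing in high dimensions.

We now show that the sized DFP method can be as slow as steepest descent. No choice of step lengths is involved. The run is the same for direct prediction and for any line search that accepts the unit step whenever it is $\delta$-accurate.

THEOREM 3.1. *Let $0<\delta\le1/4$, $\kappa\ge600/\delta^2$, and $n\ge2$. There are an $n\times n$ s.p.d. matrix $B_0$ with $\kappa(B_0)\le\kappa$ and a point $x_0\ne0$ such that the sized DFP method with unit steps satisfies*

$$\|x_k\|\ge\exp\left(-\frac{60k}{\delta^2\kappa}\right)\|x_0\|,\qquad0\le k\le n-1.$$

*Furthermore, the first $n-1$ steps are $\delta$-accurate.*

We first construct two measures that are exchanged by the iteration. Fix $0<h,\epsilon\le1/10$, and let

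$$\theta=1+\epsilon,\qquad\tau_0=\frac{1-h}2,\qquad\tau_1=\frac{1+h}2.$$

Subscripts $i$ are read modulo two. Since $\tau_0+\tau_1=1$, we can define

$$\begin{aligned}R_i(z)&=\tau_i(z-\tau_i)(z+\tau_{i+1})+\theta\tau_{i+1}\big[(z-\tau_i)^2+h^2\big]\\&=z(z-\tau_i)+\tau_{i+1}h^2+\epsilon\tau_{i+1}\big[(z-\tau_i)^2+h^2\big].\end{aligned}\tag{3.1}$$

We also need the quartics

$$W=z^2(z-\tau_0)(z-\tau_1),\qquad X=R_0R_1-\theta W,\qquad Y=R_0R_1-\theta h^2W.$$

The leading coefficients of $X$ and $Y$ are $\tau_0\tau_1\epsilon^2$ and $\tau_0\tau_1(2+\epsilon)^2$.

LEMMA 3.1. *The polynomial $XY$ has eight simple zeros*

$$h^2/3<e_1<\dots<e_8<3/\epsilon.$$

*Each cubic $D_i=(z-\tau_i)R_{i+1}$ has one zero in each of the gaps $(e_2,e_3)$, $(e_4,e_5)$, and $(e_6,e_7)$.*

*Proof.* We have $0.45\le\tau_0<0.5<\tau_1\le0.55$. The second form of (3.1) gives $R_i(0)>0$, $R_i(\tau_i)>0$, and $R_i(1/4)<-0.04$. Thus $R_i$ has zeros $z_i\in(0,1/4)$ and $z_i'\in(1/4,\tau_i)$. Also,

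$$R_1(\tau_0)=\tau_0h(-1+h+2\epsilon h)<0,\qquad R_i(h^2/3)\ge h^2(\tau_{i+1}-\tau_i/3)>h^2/4.$$

Therefore

$$h^2/3<z_0,z_1<1/4<z_0'<\tau_0<z_1'<\tau_1<1/\epsilon.$$

We claim the following signs.

| $z$ | $h^2/3$ | $z_0,z_1$ | $1/4$ | $z_0',\tau_0$ | $z_1',\tau_1$ | $1/\epsilon$ | $3/\epsilon$ |
|---|---|---|---|---|---|---|---|
| $X$ | $+$ | $-$ | | $-$ | $+$ | $-$ | $+$ |
| $Y$ | $+$ | $-$ | $+$ | $-$ | $+$ | | |

At $z_i$, $z_i'$, and $\tau_i$, one of $R_0R_1$ and $W$ vanishes, and the ordering gives the sign of the other. At $h^2/3$ we have $R_0R_1>h^4/16$ and $0<\theta W\le1.1h^4/36$. At $1/4$ we have $R_0R_1>0.0016$ and $\theta h^2W\le0.011/256$.

For $z\ge1/\epsilon$, write

$$\frac{R_i}{z(z-\tau_i)}=1+\epsilon\tau_{i+1}-v_i,\qquad v_i=\frac{\epsilon\tau_0\tau_1}z\left[1-\frac{\theta h^2}{\epsilon\tau_i(z-\tau_i)}\right].$$

The bracket lies between $0.9$ and $1$, and

$$X/W=\epsilon^2\tau_0\tau_1-(1+\epsilon\tau_0)v_0-(1+\epsilon\tau_1)v_1+v_0v_1.$$

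After division by $\epsilon^2\tau_0\tau_1$, this is at most $1-1.8+0.0025$ at $z=1/\epsilon$, and at least $1-2.1/3$ at $z=3/\epsilon$. The table is verified.

The table locates all four zeros of each of $X$ and $Y$. A common zero would be a zero of both $W$ and $R_0R_1$, and there is none. Hence $XY$ has exactly two simple zeros in each of

$$(h^2/3,\min z_i),\qquad(\max z_i,z_0'),\qquad(\tau_0,z_1'),\qquad(\tau_1,3/\epsilon).$$

The three gaps contain $\{z_0,z_1\}$, $\{z_0',\tau_0\}$, and $\{z_1',\tau_1\}$, respectively. The zeros of $D_0$ are $z_1,\tau_0,z_1'$, and those of $D_1$ are $z_0,z_0',\tau_1$. □

LEMMA 3.2. *There are probability measures $\nu_0,\nu_1$ on $[h^2/3,3/\epsilon]$, with infinite support, such that $\nu_i$ has mean $\tau_{i+1}$ and the transforms satisfy*

$$z^2m_{i+1}-z-\tau_i=N_i\left[\frac{h^2}{z-\tau_{i+1}}+z-\tau_{i+1}-\frac1{m_i}\right],\qquad N_i=\frac{\theta\tau_i}{\tau_{i+1}}.\tag{3.2}$$

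*Proof.* Using principal square roots, let

$$S(z)=\tau_0\tau_1\epsilon(2+\epsilon)\prod_{j=1}^8(z-e_j)^{1/2}.$$

Then $S^2=XY$, and $S$ extends analytically to the complement of the four bands $[e_{2j-1},e_{2j}]$. Define

$$U_i=R_0R_1+\theta(\tau_i-\tau_{i+1})W,\qquad m_i=\frac{U_i-S}{2\tau_iz^2D_i}.$$

Since $(\tau_i-\tau_{i+1})^2=h^2$ and $1+\tau_i-\tau_{i+1}=2\tau_i$, expansion gives

$$U_i^2-S^2=4\theta\tau_i^2WR_0R_1.\tag{3.3}$$

We check that $m_i$ is the transform of a probability measure.

At infinity, $U_i-S\sim2\tau_i(1+\epsilon\tau_i)z^4$ and $D_i\sim(1+\epsilon\tau_i)z^3$, so $zm_i(z)\to1$.

At zero, $U_i(0)=S(0)=R_0(0)R_1(0)>0$. By (3.3), $U_i-S=O(z^2)$, and the singularity is removable.

In the three gaps, from left to right, $S$ has signs $-,+,-$. At the zeros of $D_i$ in these gaps, $D_i'$ has signs $+,-,+$, and $U_i=\pm S$ by (3.3). The residue of $m_i$ at such a zero is therefore either $0$ or $-S/(\tau_iz^2D_i')>0$.

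Inside the four bands, from left to right, both $D_i$ and the imaginary part of the upper boundary value of $S$ have signs $-,+,-,+$. The upper boundary value of $-\pi^{-1}\operatorname{Im}m_i$ is therefore the positive density $|S|/(2\pi\tau_iz^2|D_i|)$.

Since $m_i$ is bounded near the bands, Cauchy's formula represents it as the transform of this density together with the nonnegative point masses in the gaps. The total mass is $\lim zm_i(z)=1$.

Next, the definition of $m_{i+1}$ and (3.3) give

$$\tau_{i+1}z^2(z-\tau_{i+1})m_{i+1}=\frac{U_{i+1}-S}{2R_i},\qquad\frac{\theta\tau_i(z-\tau_{i+1})}{m_i}=\frac{U_i+S}{2R_i}.$$

The sum of these expressions is $R_{i+1}$, because $U_0+U_1=2R_0R_1$. Dividing by $\tau_{i+1}(z-\tau_{i+1})$ and using the first form of (3.1), we obtain (3.2).

Finally, let $M_i$ be the mean of $\nu_i$. Letting $z\to\infty$ in (3.2) gives $M_{i+1}-\tau_i=N_i(M_i-\tau_{i+1})$. Since $N_0N_1=\theta^2\ne1$, both differences vanish. □

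*Proof of Theorem* 3.1. Take $h=2\delta/5$ and $\epsilon=60/(\delta^2\kappa)$. Both are at most $1/10$, and $9/(h^2\epsilon)\le\kappa$.

We first work in $L^2(\nu_0)$. Let $A_0$ be multiplication by $\lambda$, let $\sigma_0=\tau_0$, and let $x_0$ be the function $\lambda$. Then $u_0=1$, and the spectral measure is $\nu_0$.

Suppose that at some iteration $\sigma=\tau_i$ and the spectral measure is $\nu_i$. Then $\sigma_+=\tau_{i+1}$, and the unit step has $(1-t)^2\sigma_+^2=h^2$. In particular, $|1-t|\le h/0.45<\delta$. By (3.2) and Lemma 2.2, the next measure is $\nu_{i+1}$, and $d^2/d_+^2=N_i$.

The measures thus have period two. Since $\|x\|^2=d^2\int\lambda^2d\nu$ and $N_0N_1=\theta^2$, we obtain $\|x_{k+2}\|=\|x_k\|/\theta$. The norms decrease by (2.4), so

$$\|x_k\|\ge\theta^{-\lceil k/2\rceil}\|x_0\|\ge e^{-\epsilon k}\|x_0\|.$$

It remains to pass to dimension $n$. Let $K_j=\operatorname{span}\{x_0,H_0x_0,\dots,H_0^jx_0\}$. Because $\nu_0$ has infinite support, $\dim K_{n-1}=n$. Let $\tilde H_0$ be the compression of $H_0$ to $K_{n-1}$. Its condition number is at most $9/(h^2\epsilon)$, and it agrees with $H_0$ on $K_{n-2}$. The inverse form of the sized DFP update is

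$$H_+=\frac{x^THx}{\|Hx\|^2}\left(H-\frac{Huu^TH}{u^THu}\right)+uu^T.$$

By induction, $x_k\in K_k$, $u_k\in K_{k+1}$, and $H_k=\gamma_kH_0+F_k$, where $\gamma_k$ is a scalar and $F_k$ is symmetric with range in $K_{k+1}$. The computation of $x_1,\dots,x_{n-1}$ therefore applies $H_0$ only to vectors in $K_{n-2}$. The run in $K_{n-1}$ from $x_0$ and $\tilde H_0$ produces the same points. □

COROLLARY 3.1. *Let $0<\eta\le\delta\le1/4$ and $\kappa\ge\max\{600\delta^{-2},\delta^{-4}\}$. Consider all sized DFP runs, in all dimensions, with $\delta$-accurate steps and $\kappa(B_0)\le\kappa$. The largest number of iterations needed to reach $\|x_k\|\le\eta\|x_0\|$ lies between*

$$\tfrac1{60}\,\delta^2\kappa\log(1/\eta)\qquad\text{and}\qquad14\,\delta^2\kappa\log(1/\eta).$$

*Proof.* For the lower bound, apply Theorem 3.1 with $n$ sufficiently large. For the upper bound, use Proposition 2.1 (i) and $\log(2\delta^{-4}\eta^{-2})\le6.5\log(1/\eta)$. □

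By Proposition 2.2, the corresponding count for the inverse-sized BFGS method is $O(\sqrt\kappa\log(1/\eta))$. The two $\omega$-optimal updates coincide when $n=2$, so no two-dimensional experiment can detect this difference.

## 4. One large eigenvalue.

Theorem 3.1 covers only the first $n-1$ iterations. We now fix $n$ and construct much longer slow runs. In this section, the constants implied by $O(1)$ may depend on $n$, $\eta$, and $\delta$, but not on $\lambda$ or $\kappa$.

THEOREM 4.1. *Fix $n\ge2$ and $0<\eta<1$. Consider the sized DFP method with either of the following step rules.*

(a) *Every step is a unit step. Let $q>1$ be the root of $(1-1/q)^2q^{n-1}=1$.*

(b) *Every step is $1-\delta$ times the exact step, where $0<\delta<1$. Let $q=\delta^{-2/(n-1)}$.*

*There is a constant $C$ with the following property. For every sufficiently large $\lambda$, there are $x_0\ne0$ and an s.p.d. matrix $B_0$, with one eigenvalue in $[\lambda/C,\lambda]$ and the other $n-1$ in $[1/C,C]$, such that*

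$$\|x_k\|>\eta\|x_0\|\qquad\text{for all }k\le\frac{\log\lambda}{\log q}-C.$$

We seek a run in which the $n-1$ small eigenvalues of $A_k$ all grow by the factor $q$ at each step. The following lemma supplies their distribution.

LEMMA 4.1. *For $q>1$ and $n\ge2$, there is a probability measure $\nu_*$ with exactly $n-1$ atoms, all in $(0,1]$, whose transform satisfies*

$$\frac{z^2}q\,m_*(z/q)+\frac q{m_*(z)}=(1+q)z+\frac{q^{4-n}}{z-q}.\tag{4.1}$$

*Proof.* Let $V_0=1$, let $V_j=0$ for $j<0$, and for $j\ge0$ define

$$V_{j+1}(v)=(v-b_j)V_j(v)-c_jV_{j-1}(v),\qquad b_j=(1+q)q^{j-1},\quad c_j=q^{j-2}(q^j-1).\tag{4.2}$$

These are Al-Salam–Carlitz polynomials of the second kind [11], with base and parameter both equal to $1/q$. We derive the properties that we need.

Since $c_j>0$ for $j\ge1$, each $V_j$ has real simple zeros, and $V_{j-1}/V_j$ has positive residues. Induction in (4.2) gives $V_{j+1}(1)=-q^{j-1}V_j(1)$. These values alternate in sign, so the Sturm sequence property shows that all the zeros exceed one.

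We next claim that

$$V_j(qv)-V_j(v)=(q^j-1)vV_{j-1}(v).\tag{4.3}$$

This is clear for $j=0$. Note that $b_j=qb_{j-1}$ and $c_j(q^{j-1}-1)=q(q^j-1)c_{j-1}$. If (4.3) holds up to $j$, then (4.2) gives

$$\begin{aligned}V_{j+1}(qv)-V_{j+1}(v)&=(q-1)vV_j+q(q^j-1)v\big[(v-b_{j-1})V_{j-1}-c_{j-1}V_{j-2}\big]\\&=(q^{j+1}-1)vV_j,\end{aligned}$$

where omitted arguments are $v$. This proves the claim.

Put $l=n-2$ and $V=V_l$. Two applications of (4.3) give

$$V(q^2v)=V_l+(q^l-1)v\big[(1+q)V_{l-1}+q(q^{l-1}-1)vV_{l-2}\big].$$

It follows that

$$V(q^2v)+q(1-qv)(1-q^2v)V(v)=\big[(1+q)(1-q^2v)+q^{4-l}v^2\big]V(qv).\tag{4.4}$$

Indeed, the difference of the two sides is

$$q^{4-l}(q^l-1)v^2\big[V_l-(v-b_{l-1})V_{l-1}+c_{l-1}V_{l-2}\big]=0.$$

Now define

$$m_*(z)=\frac{V(1/z)}{(z-1)\,V(1/(qz))}.$$

Let $v_1,\dots,v_l$ be the zeros of $V$, and put $\lambda_j=1/(qv_j)\in(0,1)$. By (4.3), $V(qv)/V(v)=1+\sum_j\gamma_jv/(v-v_j)$ with all $\gamma_j>0$. Therefore

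$$m_*(z)=\frac1{z-1}\left[1-\sum_{j=1}^l\frac{\gamma_j\lambda_j}{z-\lambda_j}\right].$$

The residue at each $\lambda_j$ is positive. So is the residue $V(1)/V(1/q)$ at $1$. Since $zm_*(z)\to1$, the function $m_*$ is the transform of a measure of the required kind. To obtain (4.1), put $v=1/(qz)$ in (4.4) and multiply by $z^2/((z-q)V(1/z))$. □

*Proof of Theorem* 4.1. We regard one iteration as a map on the spectral measure of $B$ at $u$. Every probability measure with $n$ distinct positive atoms occurs in this way: take $B$ diagonal, let $u$ contain the square roots of the masses, and put $x=Bu$.

Write $\mathbf 1_a$ for the unit mass at $a$, and take $A=B$ and $\sigma=1$. Then $t=1/\sigma_+$ in (a), and $t=1-\delta$ in (b). Taking residues in (2.6) gives

$$\nu_+=N\left[(1-t)^2\,\mathbf 1_{\sigma_+}-\sum_{m(\zeta)=0}\frac{\mathbf 1_\zeta}{\zeta^2m'(\zeta)}\right].\tag{4.5}$$

The constant $N$ is determined by the total mass. The measure for $B_+$ is obtained by dividing the locations of the atoms by $\sigma_+$.

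*The limit of an infinite eigenvalue.* Write

$$\nu=(1-\xi\chi)\nu^\circ+\xi\chi\,\mathbf 1_{1/\xi},$$

where $\nu^\circ$ is a probability measure with $n-1$ atoms and transform $m^\circ$. We use the coordinates $p=(\nu^\circ,\chi,\xi)$, with $\nu^\circ$ described by its atoms and masses. Let

$$p_*=(\nu_*,\chi_*,0),\qquad\chi_*=q-\int a\,d\nu_*(a)>0.$$

We claim that the iteration extends to a real analytic map $\Psi$ on a full neighborhood of $p_*$. We have

$$\sigma_+=(1-\xi\chi)\int a\,d\nu^\circ(a)+\chi,\qquad m(z)=(1-\xi\chi)m^\circ(z)-\frac{\xi^2\chi}{1-\xi z}.$$

The $n-2$ zeros of $m_*$ are simple and lie in $(0,1)$. They continue to zeros of $m$ that depend analytically on $p$, as do the corresponding terms in the bracket of (4.5).

For the remaining zero, put $Z=\xi z$. Then

$$m(z)=\frac{\xi F(Z)}{Z(1-Z)},\qquad F(Z)=(1-\xi\chi)(1-Z)\int\frac{Z\,d\nu^\circ(a)}{Z-\xi a}-\xi\chi Z.$$

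At $\xi=0$ we have $F(Z)=1-Z$. Hence $F$ has a zero $Z_1=1-\xi\chi+O(\xi^2)$ that is analytic in $p$. For $\zeta=Z_1/\xi$,

$$-\frac1{\zeta m'(\zeta)}=-\frac{1-Z_1}{\xi F'(Z_1)}=\chi+O(\xi),$$

which is again analytic. The corresponding mass in the bracket of (4.5) is $\xi/Z_1$ times this quantity, and it vanishes at $\xi=0$. Thus $N$ and the new $\nu^\circ$ are analytic in $p$, and so are

$$\xi_+=\frac{\sigma_+}{Z_1}\,\xi,\qquad\chi_+=\frac N{\sigma_+}\big(\chi+O(\xi)\big).\tag{4.6}$$

This proves the claim.

*The fixed point.* At $p_*$ we have $\sigma_+=q$. By the choice of $q$, both step rules give $(1-t)^2=q^{1-n}$. The function $m_*(z/q)/q$ is the transform of $\nu_*$ dilated by $q$. Taking residues in (4.1) shows that this dilated measure is

$$q\left[q^{1-n}\,\mathbf 1_q-\sum_{m_*(\zeta)=0}\frac{\mathbf 1_\zeta}{\zeta^2m_*'(\zeta)}\right].$$

Comparison with (4.5) gives $N=q$, and division of the atoms by $\sigma_+=q$ returns $\nu_*$. Together with (4.6), this shows that $\Psi(p_*)=p_*$.

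*Return to a finite eigenvalue.* We use the strong unstable manifold theorem in the following form [12, §5]. Let a smooth map, not necessarily invertible, have a fixed point. Let $E$ be the sum of the generalized eigenspaces of its derivative for the eigenvalues of modulus greater than one. Then there is a local $C^1$ manifold through the fixed point, tangent to $E$, each point of which has a backward orbit that stays near the fixed point and converges to it geometrically.

By (4.6), the coordinate functional $\xi$ is a left eigenvector of $\Psi'(p_*)$ with eigenvalue $q>1$. It therefore does not vanish on $E$, and the manifold contains a point $p_0$ with $\xi>0$. We obtain points $p_j$ with $\Psi(p_j)=p_{j-1}$ that converge geometrically to $p_*$. By (4.6),

$$\xi_{j-1}/\xi_j=q+O(\|p_j-p_*\|).$$

Hence every $\xi_j$ is positive, and $q^j\xi_j$ has a positive finite limit. The $p_j$ thus describe actual iterations. At $p_j$, the matrix $B$ has one eigenvalue $1/\xi_j$, and its other eigenvalues lie in a fixed compact subset of $(0,\infty)$.

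Finally, $\|Bu\|^2\ge\chi/\xi$, so

$$\frac{\|x_+\|^2}{\|x\|^2}\ge1-\frac{(u^Tx)^2}{\|x\|^2}=1-\frac{\sigma_+^2}{\|Bu\|^2}\ge1-\frac{\sigma_+^2\xi}\chi.$$

At $p_j$ the last expression is $1-O(q^{-j})$. Choose $j_0$ so that these factors are positive for $j>j_0$ and their product exceeds $\eta^2$. The run from $p_j$ then has $\|x_k\|>\eta\|x_0\|$ for $k\le j-j_0$. Given $\lambda$, start at the largest $j$ with $1/\xi_j\le\lambda$. This $j$ is $\log\lambda/\log q+O(1)$. □

COROLLARY 4.1. *Fix $n\ge2$ and $\eta,\delta\in(0,1)$, and let $\kappa\to\infty$. Consider the worst-case number of sized DFP iterations needed to reach $\|x_k\|\le\eta\|x_0\|$ in dimension $n$ when $\kappa(B_0)\le\kappa$.*

(i) *With unit steps, it is at least*

$$\frac{n-1}{2\log n}\log\kappa-O(1).$$

(ii) *Over all choices of $\delta$-accurate steps, it lies between*

$$\frac{n-1}{2\log(1/\delta)}\log\kappa-O(1)\qquad\text{and}\qquad\frac{n-1+\delta^{-2}}{2\log(1/\delta)}\log\kappa+O(1).$$

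*Proof.* Apply Theorem 4.1 with $\lambda=\kappa/C$. For (i), the function $(1-1/q)^2q^{n-1}$ is increasing for $q>1$. It is at least one at $q=n^{2/(n-1)}$, because this number is at least $n/(n-1)$. The root in (a) therefore satisfies $\log q\le2\log n/(n-1)$. The upper bound in (ii) follows from (2.7) and $\omega(B_0)^n\le\kappa^{n-1}$. □

The matrices in Theorem 4.1 satisfy

$$n\log\omega(B_0)=(n-1)\log\lambda+O(1),\qquad n\log\omega(H_0)=\log\lambda+O(1).$$

The lower bound for rule (b) is thus

$$\frac{n\log\omega(B_0)}{2\log(1/\delta)}-O(1).$$

Since $n$ is arbitrary, the coefficient of $n\log\omega(B_0)$ in (2.7) cannot be replaced by any smaller number independent of $n$.

On the same problems, Proposition 2.2 shows that the inverse-sized BFGS method with $\delta$-accurate steps needs at most

$$\frac{3\log\lambda}{2\log\big(2/(1+\delta^2)\big)}+O(1)$$

iterations. Here the leading coefficient does not depend on $n$.

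There is a similar comparison for unit steps. When $I\le B_0\le\kappa I$, the unsized BFGS method satisfies

$$\|x_k\|\le\big[2(\det(B_0)^{1/k}-1)\big]^{k/2}\sqrt\kappa\,\|x_0\|$$

by [5, Thm. 4.2 and Rem. 4.1]. If our $B_0$ is scaled to have smallest eigenvalue one, that method therefore needs at most $4\log\lambda+O(1)$ steps.

## 5. Powell's example.

We now fix $B_0$ and let $k$ grow. If $I\le B_0\le\kappa I$, the unsized BFGS and DFP methods with unit steps satisfy

$$\|x_k\|\le(C/k)^{k/2}\|x_0\|$$

for all $x_0$, with $C$ depending only on $n$ and $\kappa$ [5, Thm. 4.2]. After sizing, only half of this exponent can be guaranteed. The lower bound applies to both $\omega$-optimal updates, since they coincide in the plane.

THEOREM 5.1. *Apply the sized DFP method with unit steps.*

(i) *Let $n=2$ and $B_0=\operatorname{diag}(1,\lambda)$, where $0<\lambda\ne1$. There is a constant $c>0$, depending only on $\lambda$, such that for every $k\ge1$ some $x_0\ne0$ gives*

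$$\|x_k\|\ge(c/k)^{k/4}\|x_0\|.$$

(ii) *In any dimension, if $\kappa(B_0)\le\kappa$ and $k\ge2$ is even, then*

$$\|x_k\|\le\left(\frac{2\kappa^3n\log\omega(B_0)}k\right)^{k/4}\|x_0\|.$$

*Proof.* For (i), every $B_j$ has one eigenvalue equal to one. Call the other $\beta$, write $u=(\cos\phi,\sin\phi)^T$ in the corresponding eigenbasis, and let $p=\tan^2\phi$. The point $x_+$ is a multiple of $(B-I)u$, and so of the second eigenvector. For $\beta\ne1$ and $0<p<\infty$, (2.1) gives

$$\beta_+=\frac{\beta+p}{1+\beta p},\qquad p_+=\frac1{p\beta_+^2},\qquad\frac{\|x_+\|^2}{\|x\|^2}=\frac{(\beta-1)^2p}{1+\beta^2p}.\tag{5.1}$$

For small $p$, two steps therefore give

$$\beta_{++}=\beta^{-1}(1+O(p)),\qquad p_{++}=\beta^4p(1+O(p)).$$

Let $J$ be a compact neighborhood of $\lambda$ in $(0,\infty)\setminus\{1\}$. There is a constant $K$ such that, for $\beta\in J$ and small $p$, four steps change each of $\log\beta$ and $\log p$ by at most $Kp$.

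Start with $p=\gamma/k$, where $\gamma>0$ is small and independent of $k$. By induction, the total change in either logarithm during $k$ cycles of four steps is at most $2K\gamma$. At the start of each cycle we thus have $\beta\in J$ and $\gamma/(2k)\le p\le2\gamma/k$. By (5.1), the steps multiply $\|x\|^2$ alternately by at least $c'/k$ and at least $c'$, for some $c'>0$. Hence

$$\|x_k\|^2\ge(c')^kk^{-\lceil k/2\rceil}\|x_0\|^2,$$

which implies (i).

For (ii), take $I\le A_0\le\kappa I$. Since $H_{j+1}u_j=u_j$, we have $x_{j+2}=(I-H_{j+1})P_jx_j$. Lemma 2.1 gives $\|I-H_{j+1}\|\le\kappa$, and (2.5) gives

$$\|P_jx_j\|^2=d_j^2\|w_j\|^2\le\kappa(1-\mu_j^{-1})r_j\le\kappa\log\mu_j\,\|x_j\|^2.$$

Thus $\|x_{j+2}\|^2\le\kappa^3\log\mu_j\,\|x_j\|^2$. Multiply over $j=0,2,\dots,k-2$. The result follows from the arithmetic-geometric mean inequality and $\sum_j\log\mu_j\le n\log\omega(B_0)$. □

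An odd index costs at most one further factor $\kappa$, so the exponent $1/4$ is exact.

## 6. Concluding remarks.

Sizing does improve the DFP method. With $\delta$-accurate steps in a fixed dimension, the iteration count is logarithmic in $\kappa$. We have seen that the coefficient of this logarithm grows linearly with $n$, and that linear dependence on $\kappa$ returns when $n$ is large. The table compares the two $\omega$-optimal updates for $\delta$-accurate steps, with $\delta\le1/4$ fixed, $\eta\le\delta$, and $\kappa$ large.

| Setting | Sized DFP | Inverse-sized BFGS |
|---|---|---|
| Worst case over all $n$ | $\Theta(\kappa\log(1/\eta))$ | $O(\sqrt\kappa\log(1/\eta))$ |
| One large eigenvalue, worst-case coefficient of $\log\kappa$ | $\Theta(n)$ | $O(1)$ |

Our examples are specially constructed and assume exact arithmetic. They say nothing about typical starting points, and they do not conflict with the computations in [2] and [4]. In Theorem 5.1 the starting point depends on $k$. In §§3 and 4 we do not require $B_0\ge I$. For a sized method the scale of $B_0$ enters only through the length of the first step, but our comparisons with unsized methods assume that those methods start from a suitable multiple of $B_0$.

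Two questions about direct prediction remain open. We do not know whether the factor $\log n$ can be removed from Corollary 4.1 (i). Also, the upper bounds that match §§3 and 4 assume $\delta$-accurate steps, so unit steps that fail this test might be slower still.

## REFERENCES

[1] S. S. OREN AND D. G. LUENBERGER, *Self-scaling variable metric (SSVM) algorithms, part I. Criteria and sufficient conditions for scaling a class of algorithms*, Management Sci., 20 (1974), pp. 845–862.

[2] J. E. DENNIS, JR. AND H. WOLKOWICZ, *Sizing and least-change secant methods*, SIAM J. Numer. Anal., 30 (1993), pp. 1291–1314.

[3] M. J. D. POWELL, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Programming, 34 (1986), pp. 34–47.

[4] M. CONTRERAS AND R. A. TAPIA, *Sizing the BFGS and DFP updates: Numerical study*, J. Optim. Theory Appl., 78 (1993), pp. 93–108.

[5] A. RODOMANOV AND YU. NESTEROV, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

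[6] J. NOCEDAL AND Y. YUAN, *Analysis of a self-scaling quasi-Newton method*, Math. Programming, 61 (1993), pp. 19–37.

[7] B. LIU, Z. WANG, Z. WEN, Y. YUAN, AND L. ZHANG, *On the nonconvergence of the DFP method*, preprint, arXiv:2608.21708, 2026.

[8] I. E. KAPORIN, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

[9] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[10] G. TESCHL, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, American Mathematical Society, Providence, RI, 2000.

[11] W. A. AL-SALAM AND L. CARLITZ, *Some orthogonal q-polynomials*, Math. Nachr., 30 (1965), pp. 47–61.

[12] M. W. HIRSCH, C. C. PUGH, AND M. SHUB, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer-Verlag, Berlin, 1977.
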